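# Unary Integer Linear Programming in Optimal Time without a Clique-width Expression

Claude

*Autonomous unpublished manuscript*

## Abstract

Eiben, Ganian, Knop and Ordyniak (IJCAI 2018) solve an Integer Linear Programming (ILP) instance $I$ encoded in unary in time $O(|I|^{4k}\cdot|\mathcal E|)$, provided that a signed $k$-expression $\mathcal E$ of its incidence graph is supplied. We give a deterministic algorithm that receives only $I$ and runs in time $2^{O(k)}|I|^{2k+O(1)}$. Under the Strong Exponential Time Hypothesis, this exponent is optimal up to the additive constant, even for algorithms that are given an expression.

The bound holds for a new parameter, *displacement width*, which never exceeds signed clique-width and can be arbitrarily smaller. Our main technical result is that, modulo a suitable prime, a decomposition of optimal displacement width can be found within the time needed to use it.

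## 1 Introduction

Integer Linear Programming (ILP) is NP-hard, and a long line of work asks which patterns of interaction between variables and constraints make it tractable. Most answers concern sparse instances, such as those of bounded primal or incidence treewidth [Jansen and Kratsch, 2015; Ganian *et al.*, 2017]. Eiben *et al.* [2018] reached dense instances. They studied UNARY ILP, in which the domains and all coefficients, including those of the objective, are written in unary. Their main theorem solves it in time $O(|I|^{4k}\cdot|\mathcal E|)$, given a signed $k$-expression $\mathcal E$ of the incidence graph.

That theorem leaves two questions: what is the right exponent, and is the expression needed? The questions are linked, because the width appears in the exponent. A decomposition that is too wide by a constant factor multiplies the exponent by that factor, and clique-width is NP-hard to compute exactly [Fellows *et al.*, 2009].

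In this paper we answer both questions at once. Our first result solves UNARY ILP in time $2^{O(k)}|I|^{2k+O(1)}$ from the instance alone (Theorem 1). Our second shows that, under the Strong Exponential Time Hypothesis (SETH), time $O(|I|^{2k-14-\varepsilon})$ is impossible for every $k\ge 8$ and $\varepsilon>0$, even with an expression (Theorem 6). Table 1 gives an overview.

| | Parameter | Decomposition | Running time |
|---|---|---|---|
| Eiben *et al.* [2018] | signed clique-width $k$ | required | $O(\lvert I\rvert^{4k}\lvert\mathcal E\rvert)$ |
| Del Pia [2025] | projection-width $w$ | required | $w^3\lvert I\rvert^{O(1)}$ |
| Theorem 1* | displacement width or signed clique-width $k$ | not required | $2^{O(k)}\lvert I\rvert^{2k+O(1)}$ |
| Theorem 6* | signed clique-width $k\ge8$ | supplied | not $O(\lvert I\rvert^{2k-14-\varepsilon})$, under SETH |

Table 1: Bounds for UNARY ILP. Results of this paper are marked with *.

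The algorithm never computes a $k$-expression. It works with *displacement width*, which charges each node of a decomposition tree the rank of one matrix. This rank is at most the number of labels in an expression, and it controls the cost of merging two dynamic programming tables.

The second part of the paper computes the new width exactly. For a matrix with $n$ rows and columns in total and $m$ non-zero entries, over a field of characteristic other than 2, we find a decomposition of width at most $k$, if one exists, with $2^{O(k)}((n+1)(m+1))^k n^{O(1)}$ operations (Theorem 2). Since $n+m\le|I|$, this fits within the bound of Theorem 1.

**Related Work and Technical Remarks.** The closest later result is due to Del Pia [2025], who optimizes over separable constraints given a branch decomposition of small projection-width $w$. His setting is more general than ours. However, the straightforward estimate for $w$ along a signed $k$-expression is about $|I|^{2k}$, so his bound does not lower the exponent.

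Polynomial time for fixed $k$ without an expression can be assembled from known tools. One computes a decomposition with cuts of rank at most $k$ [Oum and Seymour, 2007; Korhonen and Oum, 2026] and runs a dynamic program in the style of Cunningham and Geelen [2007]. The tables then have about $|I|^{2k}$ entries, and combining them pairwise costs $|I|^{4k}$ again. The recent 2-approximation of clique-width [arXiv:2612.33245, 2026] concerns unsigned graphs, and a factor of two would double our exponent. What is new here is reaching the optimal exponent with no decomposition given. We do not optimize the additive constant, so for small $k$ and a supplied expression the bound of Eiben *et al.* may be the smaller one.

Several ingredients have predecessors.

- Tables indexed by an inside contribution and an expected outside contribution are used by Sæther *et al.* [2015] and Del Pia [2025]. Fast convolution at join nodes is standard [van Rooij, 2020].
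- Charging nodes instead of edges is the idea behind matroid tree-width [Hliněný and Whittle, 2006]. Our matrices are values of the displacement operator of Kailath *et al.* [1979].
- Our search follows the plan of Arnborg *et al.* [1987] for treewidth. Oum and Seymour [2007] identify cuts by a few elements and restrict decompositions along minimum cuts. Bojańczyk *et al.* [2025] describe low-rank cuts as closed sets of a digraph.
- The lower bound uses one copy of the assignment per clause, as in Lokshtanov *et al.* [2018] and the bounds of Fomin *et al.* [2016] for integer programs of bounded path-width.

## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$, $1_S$ for the indicator vector of $S$, and $\triangle$ for symmetric difference. Vectors are multiplied coordinatewise. SETH [Impagliazzo and Paturi, 2001] implies that for no $\delta>0$ can CNF-SAT with $\nu$ variables be solved in time $2^{(1-\delta)\nu}$ times a polynomial.

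### 2.1 Integer Linear Programming

An instance $I$ asks to maximize $s^\top x$ subject to $Ax\le b$ and $x_c\in\operatorname{dom}(c)$. All data are integers, and each domain is a finite interval. The rows $R$ of $A$ are the constraints, the columns $C$ are the variables, and $V=R\cup C$. As in Eiben *et al.* [2018], the size of a UNARY ILP instance is

$$|I|=\sum_{c\in C}\Big(|s_c|+\max_{\alpha\in\operatorname{dom}(c)}|\alpha|+1\Big)+\sum_{r\in R}\Big(|b_r|+\sum_{c:\,A[r,c]\ne0}(|A[r,c]|+1)\Big).$$

Zero rows can be checked and discarded, and we assume $|I|\ge2$. Let $n=|V|$, and let $m$ be the number of non-zero entries of $A$. Then $n+m\le|I|$. For $x$ within the domains, $|s^\top x|$ and every $|(Ax)_r|$ are at most $|I|^2/4$.

The *signed incidence graph* $H_I$ has vertex set $V$ and an edge $rc$ with sign $A[r,c]$ for each non-zero entry.

### 2.2 Clique-width

A *signed $k$-expression* builds a graph whose vertices carry labels from $[k]$. It may create a labeled vertex, take a disjoint union ($\oplus$), or change all labels $i$ to $j$. For $i\neq j$, it may also join all vertices labeled $i$ to all vertices labeled $j$ by edges of one sign. No edge may receive two different signs. The *signed clique-width* of a signed graph is the least $k$ for which a signed $k$-expression builds it.

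### 2.3 Displacement Width

Let $A$ be a matrix over a field $\mathbb F$ of characteristic other than 2. For $t\in\mathbb F^V$ define

$$A_t[r,c]=(t_r-t_c)\,A[r,c].$$

The map $t\mapsto A_t$ is linear and vanishes on constant vectors. Write $A_S$ for $A_{1_S}$. For $S\subseteq V$ and disjoint $S_1,S_2\subseteq V$, put

$$\lambda(S)=\operatorname{rk}A_S,\qquad \tau(S_1,S_2)=\operatorname{rk}(A_{S_1}-A_{S_2}).$$

Thus $\lambda(S)=\operatorname{rk}A[R\cap S,C\setminus S]+\operatorname{rk}A[R\setminus S,C\cap S]$ is the usual cut-rank.

A *decomposition* of a non-empty $S\subseteq V$ is a rooted binary tree whose leaves are the elements of $S$. We identify a node with the set of leaves below it. The *width* of the decomposition is the least $k\ge1$ such that $\tau(S_1,S_2)\le k$ for all siblings $S_1,S_2$. Here $\tau$ always refers to the whole matrix $A$.

The *displacement width* of $A$ is the least width of a decomposition of $V$. For an ILP instance we take $\mathbb F=\mathbb Q$. Reducing an integer matrix modulo an odd prime cannot increase ranks, so it cannot increase the width.

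**Observation 1.** *Each of $\lambda(S_1)$, $\lambda(S_2)$ and $\lambda(S_1\cup S_2)$ is at most $\tau(S_1,S_2)$.*

*Proof.* Suppose $t$ has support exactly $S$. Then $A_t$ vanishes on $(R\setminus S)\times(C\setminus S)$, and its two off-diagonal blocks are those of $A_S$ up to non-zero scalings of rows or columns. Hence $\operatorname{rk}A_t\ge\lambda(S)$. Apply this to $\phi=1_{S_1}-1_{S_2}$, to $\phi-1_V$ and to $\phi+1_V$. All three give the same matrix, and their supports are $S_1\cup S_2$, $V\setminus S_1$ and $V\setminus S_2$. ∎

Since also $\tau(S_1,S_2)\le\lambda(S_1)+\lambda(S_2)$, the displacement width of a non-zero matrix lies between its rank-width over $\mathbb F$ and twice that value.

## 3 ILP on Instances of Bounded Displacement Width

This section gives the algorithm for UNARY ILP and then the matching lower bound.

**Theorem 1.** *There is a deterministic algorithm which, given only an instance $I$ of* UNARY ILP, *solves it in time $2^{O(k)}|I|^{2k+O(1)}$, where $k$ is the displacement width of $I$. The same bound holds with $k$ the signed clique-width of $H_I$.*

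All hidden constants are absolute. The algorithm obtains its decomposition from the next theorem, which is proved in Section 4.

**Theorem 2.** *Let $A$ be a matrix over a field of characteristic other than 2, with $n$ rows and columns in total and $m$ non-zero entries, and let $k\ge1$. With $2^{O(k)}((n+1)(m+1))^k n^{O(1)}$ field and bit operations, one can find a decomposition of $V$ of width at most $k$ or determine that none exists.*

### 3.1 Towards a Proof of Theorem 1

We first show that the second sentence of Theorem 1 follows from the first.

**Lemma 3.** *If $H_I$ has a signed $k$-expression, then $I$ has displacement width at most $k$.*

*Proof.* The $\oplus$ nodes of the expression define a decomposition of $V$. Fix one such node, with children $S_1,S_2$. Let $S=S_1\cup S_2$ and $\phi=1_{S_1}-1_{S_2}$. Let $\Delta[r,c]$ be the sign that the operations above this node put on the pair $rc$, or $0$ if they put none. If $\phi_r\ne\phi_c$, then an edge $rc$ can only be created above the node. Hence for all $r,c$,

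$$A_\phi[r,c]=\phi_r\,\Delta[r,c]-\Delta[r,c]\,\phi_c .$$

Vertices of $S$ that share a label at this node are treated identically afterwards. If a label is shared by a row and a column, its vertices receive no further edges, since $H_I$ is bipartite.

So the first term is a matrix whose rank is at most the number of labels carried only by rows. The second has rank at most the number of labels carried only by columns. These numbers sum to at most $k$. ∎

The gap can be arbitrarily large. The $q\times q$ matrix with entries $A[r,c]=rc$, for $r,c\in[q]$, has rank one and thus displacement width at most 2. Any expression for it has a node containing between a third and two thirds of the vertices. That node contains at least $q/3$ rows and misses a column, or vice versa. These vertices need distinct labels.

The dynamic program works modulo a prime that is large enough to lose no information. Fix a prime $p$ with $|I|^2<p\le2|I|^2$, and let $\mathbb F=\mathbb F_p$. Integers of absolute value at most $|I|^2/2$ have distinct residues, so we identify domain values with their residues. Let $\Omega_r$ be the set of residues of the integers $h\le b_r$ with $|h|\le|I|^2/2$. An assignment $x$ within the domains satisfies constraint $r$ if and only if the residue of $(Ax)_r$ lies in $\Omega_r$.

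Informally, the vector $A_Sx$ records everything that crosses the boundary of $S$:

$$(A_Sx)_r=\sum_{c\notin S}A[r,c]x_c\ \text{ if } r\in S,\qquad (A_Sx)_r=-\sum_{c\in S}A[r,c]x_c\ \text{ if } r\notin S. \tag{1}$$

Formally, call $x\in\mathbb F^C$ *valid for $S$* if $x_c\in\operatorname{dom}(c)$ for all columns $c\in S$ and $(Ax)_r\in\Omega_r$ for all rows $r\in S$. Its *signature* is $(A_Sx,\sum_{c\in S}s_cx_c)$, where the second entry is an integer. The *data table* $\mathrm{DT}(S)$ is the set of signatures of all vectors valid for $S$. Let $W_S$ be the column space of $A_S$.

In the next two lemmas, $S$ is the disjoint union of $S_1$ and $S_2$.

**Lemma 4.** *Suppose $A_{S_1}x^1+A_{S_2}x^2=A_Sx^0$. Let $x$ agree with $x^1$ on $S_1$, with $x^2$ on $S_2$, and with $x^0$ elsewhere. Then $A_{S_i}x=A_{S_i}x^i$ for $i=1,2$.*

*Proof.* Put $S_0=V\setminus S$, so that $A_{S_0}=-A_S$. The three vectors $A_{S_i}(x-x^i)$ sum to zero. By (1), the $i$-th is supported in $S_i$. Their supports are disjoint, so all three are zero. ∎

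**Lemma 5.** *$\mathrm{DT}(S)$ consists of the pairs $(\sigma_1+\sigma_2,o_1+o_2)$ with $(\sigma_i,o_i)\in\mathrm{DT}(S_i)$ and $\sigma_1+\sigma_2\in W_S$.*

*Proof.* A vector valid for $S$ is valid for $S_1$ and $S_2$, and its signatures add up.

Conversely, let $x^i$ have signature $(\sigma_i,o_i)$ for $S_i$, let $\sigma_1+\sigma_2=A_Sx^0$, and take $x$ from Lemma 4. For a row $r\in S_i$,

$$(Ax)_r=(A_{S_i}x)_r+\sum_{c\in S_i}A[r,c]x_c=(Ax^i)_r\in\Omega_r.$$

So $x$ is valid for $S$ and has the required signature. ∎

*Proof of Theorem 1.* Run Theorem 2 over $\mathbb F_p$ for the widths $1,2,\dots$ until it succeeds, which happens at width at most $k$. Since $(n+1)(m+1)\le|I|^2$, this takes time $2^{O(k)}|I|^{2k+O(1)}$.

We then compute the tables from the leaves upwards. By Observation 1, $\dim W_S\le k$ at every node. So each table fits in an array with $O(p^k|I|^2)$ cells.

**If $S$ is a leaf:** For a column $c$, the signatures are $(-\alpha A[\cdot,c],\,s_c\alpha)$ with $\alpha\in\operatorname{dom}(c)$. For a row $r$, which is non-zero modulo $p$, they are $(h1_{\{r\}},0)$ with $h\in\Omega_r$.

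**If $S$ has children $S_1,S_2$:** Define

$$\mathcal J=\{(\sigma_1,\sigma_2)\in W_{S_1}\times W_{S_2}:\sigma_1+\sigma_2\in W_S\},\qquad W^*=W_{S_1}\cap W_{S_2}\cap W_S,$$

and let $a=\dim W^*$. By Lemma 4, the linear map $(\sigma_1,\sigma_2)\mapsto\sigma_1-\sigma_2$ sends $\mathcal J$ into the column space of $A_{S_1}-A_{S_2}$. As $p$ is odd, its kernel consists of the pairs $(v,v)$ with $v\in W^*$. Hence $\dim\mathcal J\le k+a$. Since $W^*\times W^*\subseteq\mathcal J$, we get $a\le k$, and $\mathcal J$ is a union of at most $p^{k-a}$ cosets of $W^*\times W^*$.

Enumerate these cosets by linear algebra. For the coset of $(\rho_1,\rho_2)$, Lemma 5 asks for the sumset of the two sets

$$\{(v,o):v\in W^*,\ (\rho_i+v,o)\in\mathrm{DT}(S_i)\},\qquad i=1,2.$$

Encode $(v,o)$ as an integer, using the $a$ coordinates of $v$ as digits in base $2p$ and $o+|I|^2$ as the leading part. The sumset is then read off one product of two 0/1 polynomials of degree $O((2p)^a|I|^2)$, reducing the digits modulo $p$. This takes time $(2p)^a|I|^{O(1)}$ [Schönhage and Strassen, 1971].

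**At the root:** We have $A_V=0$, and the valid vectors are exactly the solutions of $I$. So $\mathrm{DT}(V)$ lists the attainable objective values, and it is empty if $I$ is infeasible. To recover an optimal solution, descend the tree. At each node, scan one child's table and look up the complementary signature in the other.

**Running time:** Each of the fewer than $2n$ nodes takes time $2^kp^k|I|^{O(1)}\le4^k|I|^{2k+O(1)}$. ∎

### 3.2 Lower Bounds

A single constraint can carry a number of magnitude about $|I|^2$, namely a large coefficient times a large variable. The reduction uses this to store two blocks of bits per label.

**Theorem 6.** *Let $k\ge8$ and $\varepsilon>0$. Unless SETH fails, feasibility of* UNARY ILP *cannot be decided in time $O(|I|^{2k-14-\varepsilon})$, even if a signed $k$-expression of $H_I$ is part of the input.*

*Proof.* Let $q=k-7$. Take a CNF formula with $\mu\ge2$ non-empty clauses, none containing a variable twice. After padding, it has $\nu=2qh$ variables, indexed by $g\in[q]$, $e\in\{0,1\}$ and $0\le l<h$.

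For each $i\in[\mu]$, introduce 0/1 variables $x_{i,g,e,l}$, which form the $i$-th copy of the assignment. Also introduce variables $y_{i,g,e}$ with domain $\{0,\dots,2^h-1\}$. Abbreviate $v_{i,g}=y_{i,g,0}+2^hy_{i,g,1}$. The constraints are:

1. $y_{i,g,e}=\sum_l2^lx_{i,g,e,l}$, written as two inequalities;
2. $v_{i,g}\le v_{i+1,g}$ for $i<\mu$ and $g\in[q]$;
3. $\sum_gv_{\mu,g}\le\sum_gv_{1,g}$;
4. for each $i$, the inequality saying that the $i$-th copy satisfies the $i$-th clause.

Constraints 2 and 3 force $v_{1,g}=\dots=v_{\mu,g}$ for every $g$, so all copies agree. Hence the instance is feasible if and only if the formula is satisfiable. Its size is $2^h(\nu\mu)^{O(1)}$.

To build an expression, create the variables one at a time, in lexicographic order of $(i,g,e)$. Call a constraint *open* from its first variable to its last. At any time, at most $2$, $q+1$, $1$ and $1$ constraints of the four types are open, respectively. Give each open constraint a private label, and use one more label for the current variable and one for all finished vertices. The current variable can then be joined to each of its constraints with the correct sign. This uses $q+7=k$ labels.

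The instance is built in time $2^{\nu/2}(\nu\mu)^{O(1)}$. The assumed algorithm would decide it in time $2^{h(2q-\varepsilon)}=2^{(1-\varepsilon/(2q))\nu}$ times a polynomial, contradicting SETH. ∎

## 4 Computing Displacement Width

This section proves Theorem 2. Fix $k$, and let $H$ be the bipartite graph of the non-zero entries of $A$. Call $S\subseteq V$ *good* if it is empty or has a decomposition of width at most $k$. Good sets satisfy $\lambda(S)\le k$.

There may be exponentially many good sets, so we cannot list them. We first identify splits that can be made greedily. We then show that a set without such a split, together with a suitable first split of it, is determined up to $2^{O(k)}n$ choices by at most $k$ edges and $k$ vertices of $H$.

### 4.1 Free Splits

Let $L=\{(x,Ax):x\in\mathbb F^C\}\subseteq\mathbb F^V$. Its orthogonal complement is $L^\perp=\{(-A^\top y,y):y\in\mathbb F^R\}$. On $L\times L^\perp$ consider the bilinear form

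$$\beta_t(z,w)=\sum_{v\in V}t_vz_vw_v .$$

In the coordinates $x,y$ it equals $y^\top A_tx$. Its kernel in $L$ is $N(t)=\{z\in L:tz\in L\}$, so $\operatorname{rk}A_t=\dim L-\dim N(t)$.

Write $L[S]$ and $L^\perp[S]$ for the vectors of $L$ and $L^\perp$ that are supported in $S$. Since $N(1_S)=L[S]\oplus L[V\setminus S]$,

$$\lambda(S)=\dim L-\dim L[S]-\dim L[V\setminus S].$$

In particular, $\lambda$ is submodular. We also use the standard duality:

$(*)$ A vector agrees on $S$ with some vector of $L$ if and only if it is orthogonal to $L^\perp[S]$.

For $T\subseteq S$, write $\beta_T=\beta_{1_T}$, and let $B^S_T$ be its restriction to $L[S]\times L^\perp[S]$. Note that $B^S_S=0$, so $B^S_{S\setminus T}=-B^S_T$.

**Lemma 7.** *For $T\subseteq S$ we have $\tau(T,S\setminus T)=\lambda(S)+\operatorname{rk}B^S_T$.*

*Proof.* Let $\phi=1_T-1_{S\setminus T}$. The map $z\mapsto\phi z$ from $N(\phi)$ to $L[S]$ has kernel $L[V\setminus S]$. A vector $u\in L[S]$ lies in its image if and only if $\phi u$ agrees on $S$ with a vector of $L$. By $(*)$, this means that $u$ lies in the kernel of $B^S_T-B^S_{S\setminus T}=2B^S_T$. Therefore

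$$\dim N(\phi)=\dim L[V\setminus S]+\dim L[S]-\operatorname{rk}B^S_T.$$

Subtracting this from $\dim L$ gives the claim. ∎

Call $T$ *free in $S$* if $B^S_T=0$. In that case $S\setminus T$ is free in $S$ too. A non-empty set $S$ is *prime* if its only free subsets are $\emptyset$ and $S$.

**Lemma 8.** *Let $\lambda(S)\le k$ and let $T$ be free in $S$. Then $S$ is good if and only if $T$ and $S\setminus T$ are good.*

*Proof.* If both parts are good, join their decompositions and use Lemma 7. For the converse, we claim that

$$\operatorname{rk}A_{t1_T}\le\operatorname{rk}A_t\quad\text{for every $t$ supported in $S$.}\tag{2}$$

Let $X=\operatorname{supp}(t)\setminus T$. Define $f(z)=(tz)|_X$ on $N(t)$, and $g(z)=z|_X$ on $N(t1_T)$.

If $f(z)=0$, then $z$ vanishes on $X$ and $t1_Tz=tz\in L$. So $\ker f\subseteq\ker g$.

Next, let $z\in N(t)$, so that $tz\in L[S]$. As $S\setminus T$ is free, $tz1_{S\setminus T}$ is orthogonal to $L^\perp[S]$. By $(*)$, it agrees on $S$ with some $z'\in L$. This $z'$ vanishes on $T$, so $z'\in N(t1_T)$, and $g(z')=f(z)$. Thus $\operatorname{im}f\subseteq\operatorname{im}g$.

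It follows that $\dim N(t)\le\dim N(t1_T)$, which is (2).

Now take a decomposition of $S$ of width at most $k$. Intersect every node with $T$, delete empty nodes and suppress nodes with one child. By (2) with $t=1_{S_1}-1_{S_2}$, the result has width at most $k$. The same argument applies to $S\setminus T$. ∎

The next notion lets us replace one split of $S$ by another. Sets $T,T'\subseteq S$ are *adjacent in $S$* if $B^S_T$, $B^S_{T'}$ and $(1-\xi)B^S_T+\xi B^S_{T'}$ all have the same rank. The last rank is taken over $\mathbb F(\xi)$ for an indeterminate $\xi$. Adjacency is symmetric.

**Lemma 9.** *Let $T,T'$ be adjacent in $S$.*

*(a) For $X\in\{T,S\setminus T\}$, the set $T'\cap X$ is free in $X$.*

*(b) If $\tau(T,S\setminus T)\le k$ and both $T$ and $S\setminus T$ are good, then the same holds for $T'$.*

*Proof.* (a) Let $z\in L[X]$ and $w\in L^\perp[X]$. Since $1_T$ is constant on $X$, both $\beta_T(z,\cdot)$ and $\beta_T(\cdot,w)$ vanish.

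Let $d=\operatorname{rk}B^S_T$. Choose $z_1,\dots,z_d\in L[S]$ and $w_1,\dots,w_d\in L^\perp[S]$ on which $\beta_T$ has a non-singular matrix $G$. By adjacency, the determinant of $\beta_T+\xi(\beta_{T'}-\beta_T)$ on $(z_1,\dots,z_d,z)\times(w_1,\dots,w_d,w)$ is the zero polynomial. Its coefficient of $\xi$ is $\det G\cdot\beta_{T'}(z,w)$. Hence $\beta_{T'\cap X}(z,w)=\beta_{T'}(z,w)=0$.

(b) By (a) and Lemma 8, the four sets $T\cap T'$, $T\setminus T'$, $T'\setminus T$ and $S\setminus(T\cup T')$ are good. Lemma 7 gives $\tau(T',S\setminus T')=\tau(T,S\setminus T)\le k$. By Observation 1, $\lambda(T')$ and $\lambda(S\setminus T')$ are at most $k$.

By (a) with the roles exchanged, each of $T'$ and $S\setminus T'$ splits freely into two of the four sets. Both are therefore good by Lemma 8. ∎

### 4.2 Describing Splits by Patterns

An *anchor* of $S$ is the set $F$ of rows and columns of a non-singular submatrix of $A_S$ of order $\lambda(S)$. Put $Y=F\cap S$. The columns in $Y$ form a column basis of $A[R\setminus S,C\cap S]$, and the rows in $Y$ form a row basis of $A[R\cap S,C\setminus S]$.

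So each column $c\in S\setminus Y$ has a unique vector $x^c\in\mathbb F^C$ with $x^c_c=1$ that is supported in $Y\cup\{c\}$ and satisfies $A[R\setminus S,C]\,x^c=0$. These vectors give a basis of $L[S]$. Symmetrically, the rows $r\in S\setminus Y$ give vectors $y^r$, supported in $Y\cup\{r\}$, and a basis of $L^\perp[S]$. In these bases, $\beta_t$ has the matrix

$$M_t[r,c]=(y^r)^\top A_t\,x^c .$$

The point of this choice is that **$M_t[r,c]$ is a linear function of the coordinates of $t$ in $Y\cup\{r,c\}$ only.**

A *pattern of order $d$ for $S$* is a tuple $\Pi=(F,P,Q,Z)$ in which:

- $F$ is an anchor of $S$;
- $P$ is a set of $d$ rows and $Q$ is a set of $d$ columns, both in $S\setminus F$;
- $Z\subseteq Y\cup P\cup Q$, and $G=M_{1_Z}[P,Q]$ is non-singular.

The splits that match the pattern are

$$\Phi(\Pi)=\{T\subseteq S:\ T\cap(Y\cup P\cup Q)=Z,\ \operatorname{rk}B^S_T=d\}.$$

For any anchor $F$, every $T\subseteq S$ matches some pattern with that anchor: take for $P,Q$ a largest non-singular submatrix of $M_{1_T}$.

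**Lemma 10.** *For every pattern of order $d$ for $S$, the set $F\cup P\cup Q$ is the vertex set of a matching of $H$ with $\lambda(S)+d$ edges.*

*Proof.* Let $A'$ be the square submatrix of $A$ on $F\cup P\cup Q$, and let $S'=Y\cup P\cup Q$. In $A'$, the set $S'$ has cut-rank $\lambda(S)$ and anchor $F$. The vectors $x^c$ and $y^r$ for $c\in Q$ and $r\in P$ are unchanged, so $B^{S'}_Z$ has matrix $G$.

By Lemma 7 applied to $A'$, the matrix $A'_Z-A'_{S'\setminus Z}$ has rank $\lambda(S)+d$, which is its order. A non-zero term of its determinant gives the matching. ∎

The following lemma is the core of the search. A pattern may be matched by exponentially many splits, but up to adjacency steps there are at most $(n+1)^d$.

**Lemma 11.** *Let $\Pi$ be a pattern of order $d$ for $S$, and let $\Phi=\Phi(\Pi)$.*

*(a) A 2-CNF formula whose models are the members of $\Phi$ can be computed in polynomial time.*

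*(b) Given $T_0\in\Phi$, one can compute in time $(n+1)^dn^{O(1)}$ a list of at most $(n+1)^d$ members of $\Phi$ with the following property. For each $T^*\in\Phi$ there are $T_1,\dots,T_q=T^*$ in $\Phi$ such that $T_1$ is on the list, consecutive sets are adjacent in $S$, and $T_0\triangle T_1\subsetneq\dots\subsetneq T_0\triangle T_q$.*

*Proof.* (a) Fix $t=1_Z$ on $Y\cup P\cup Q$, and let $U$ be the rest of $S$. Then $M_t[P,Q]=G$. So $M_t$ has rank $d$ if and only if, for all rows $r\in U$ and columns $c\in U$,

$$e_{rc}:=M_t[r,c]-M_t[r,Q]\,G^{-1}M_t[P,c]=0 .$$

The entry $M_t[r,c]$ is affine in $(t_r,t_c)$. The vector $M_t[r,Q]$ is affine in $t_r$, and $M_t[P,c]$ is affine in $t_c$. Hence $e_{rc}$ has the form

$$e_{rc}=\langle u_r,v_c\rangle\,t_rt_c+(\text{an affine function of }t_r,t_c),\tag{3}$$

where $u_r\in\mathbb F^d$ depends only on $r$, and $v_c\in\mathbb F^d$ only on $c$. On 0/1 vectors, each equation is a condition on two Boolean variables. This proves (a).

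(b) Define a digraph on $U$ as follows. For a row $r$ and a column $c$, add the arc $r\to c$ if $e_{rc}\neq0$ at $T_0\triangle\{r\}$. Add the arc $c\to r$ if $e_{rc}\ne0$ at $T_0\triangle\{c\}$. Let $\operatorname{cl}(D)$ be the set of vertices reachable from $D$, including $D$ itself. The list consists of those sets $T_0\triangle\operatorname{cl}(D)$, for $D\subseteq U$ with $|D|\le d$, that lie in $\Phi$.

Let $T^*\in\Phi$ and $J=T_0\triangle T^*$. Since $T^*$ satisfies all equations, $J$ is *closed*, meaning that no arc leaves it.

For every closed $J'\subseteq J$ we have $T_0\triangle J'\in\Phi$. Indeed, $e_{rc}$ vanishes:

- as it does at $T_0$, if $J'$ contains neither $r$ nor $c$;
- as it does at $T^*$, if $J'$ contains both;
- because no arc leaves $J'$, if $J'$ contains exactly one.

Similarly, if $r,c\in J$ are not joined by an arc in either direction, then $e_{rc}$ vanishes on all of $\{0,1\}^2$. By (3), this gives $\langle u_r,v_c\rangle=0$.

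Call a strong component inside $J$ *rigid* if it contains a row $r$ and a column $c$ with $\langle u_r,v_c\rangle\ne0$. Let $K_1,\dots,K_\ell$ be the rigid components that are not reachable from another rigid component, with witnesses $r_i,c_i\in K_i$. No arc joins two of them. So the matrix $(\langle u_{r_i},v_{c_j}\rangle)_{i,j}$ is diagonal and non-singular, which forces $\ell\le d$.

Put $D=\{r_1,\dots,r_\ell\}$. Then $\operatorname{cl}(D)$ is a closed subset of $J$ that contains every rigid component, and $T_1=T_0\triangle\operatorname{cl}(D)$ is on the list. Add the remaining components of $J$ to $\operatorname{cl}(D)$ one at a time, in an order that keeps the set closed. This gives $T_1,\dots,T_q=T^*$ in $\Phi$.

It remains to check adjacency. Consecutive sets $T,T'$ differ in one non-rigid component. Substitute $t=(1-\xi)1_T+\xi1_{T'}$. Only the coordinates in that component depend on $\xi$, so by (3) every $e_{rc}$ has degree at most one in $\xi$. It vanishes at $\xi=0$ and $\xi=1$, and hence identically. Thus $M_t$ has rank $d$ over $\mathbb F(\xi)$. ∎

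### 4.3 Towards a Proof of Theorem 2

We need two subroutines: one breaks a set into primes, and the other lists the primes. Both use that 2-SAT is solvable in polynomial time.

**Lemma 12.** *Given a non-empty $S$ with $\lambda(S)\le k$, one can partition it by repeated free splits into primes of cut-rank at most $k$, in time $2^{O(k)}n^{O(1)}$. The set $S$ is good if and only if all these primes are good.*

*Proof.* Fix an anchor $F$. The free subsets of $S$ are the members of the families $\Phi(F,\emptyset,\emptyset,Z)$ for $Z\subseteq F\cap S$. For each $Z$ and each pair $u,v\in S$, use Lemma 11(a) to look for a member containing $u$ but not $v$.

If none is found, $S$ is prime. Otherwise split $S$ and recurse. Both parts have cut-rank at most $k$ by Lemma 7 and Observation 1, and there are fewer than $n$ splits in total. The last claim follows from Lemma 8. ∎

**Lemma 13.** *Given a set $F$ of $j$ rows and $j$ columns, one can compute in time $4^j(n+1)^jn^{O(1)}$ a list of at most $4^j(n+1)^{j+1}$ sets that includes every prime with anchor $F$.*

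*Proof.* A set of cut-rank $0$ is a union of connected components of $H$, and each of these is free in it by Lemma 7. So for $j=0$ we list the components.

Let $j\ge1$. We use patterns for the set $V$, whose anchor is empty and for which $M_t=A_t$. Try every $Z\subseteq F$ such that $\Pi=(\emptyset,F\cap R,F\cap C,Z)$ is a pattern for $V$ with $\Phi(\Pi)\neq\emptyset$. Such a $Z$ is non-empty, since $G$ is non-singular.

Every set meeting $F$ in exactly $Z$ has cut-rank at least $j$, and $\Phi(\Pi)$ consists of those with cut-rank exactly $j$. By submodularity, $\Phi(\Pi)$ is closed under intersection. Compute its least member $T_0$ by 2-SAT, and output the list of Lemma 11(b).

Now let $S$ be a prime with anchor $F$. For $Z=F\cap S$ we have $S\in\Phi(\Pi)$. As $T_0$ is the least member, Lemma 11(b) gives a chain $Z\subseteq T_1\subsetneq\dots\subsetneq T_q=S$. If $q>1$, then $T_{q-1}$ is a non-empty proper subset of $S$ that is free in $S$, by Lemma 9(a). This contradicts primality. So $S=T_1$ is listed. ∎

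*Proof of Theorem 2.* The algorithm first generates candidate splits and then marks good sets.

**Generating candidates:** Loop over the following choices.

1. A matching of $H$ with $h\le k$ edges, and a subset $F$ of its vertices with $j$ rows and $j$ columns, for some $j\le h$. Let $P$ and $Q$ be the remaining rows and columns of the matching.
2. A set $S$ from the list of Lemma 13 for $F$.
3. A set $Z$ such that $\Pi=(F,P,Q,Z)$ is a pattern for $S$ with $\Phi(\Pi)\ne\emptyset$. Its order is $h-j$. Compute some $T_0\in\Phi(\Pi)$.
4. A set $T\notin\{\emptyset,S\}$ from the list of Lemma 11(b).

Record $(S,T)$ as a *candidate*. By Lemma 7, $\tau(T,S\setminus T)=j+(h-j)\le k$.

**Marking:** Say that a non-empty set of cut-rank at most $k$ *passes* if all the primes that Lemma 12 produces for it are marked. Start by marking the singletons. Process the candidates in order of increasing $|S|$, and mark $S$ if both $T$ and $S\setminus T$ pass. Finally, accept if $V$ passes.

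Every set that is marked or passes is good. A decomposition for it is assembled from the free splits and the stored decompositions of the marked sets.

**Completeness:** We show by induction on $|S|$ that every good prime $S$ is marked before any candidate with a larger first set is processed. Let $|S|\ge2$, and let $(T^*,S\setminus T^*)$ be the root split of a decomposition of $S$ of width at most $k$. Put $d=\operatorname{rk}B^S_{T^*}$. Then $d\ge1$ because $S$ is prime, and $\lambda(S)+d\le k$ by Lemma 7.

Choose a pattern $\Pi$ for $S$ with $T^*\in\Phi(\Pi)$. By Lemmas 10 and 13, the algorithm considers $S$ and $\Pi$. By Lemma 11(b), its list contains a set $T_1$ that is connected to $T^*$ by adjacency steps. Applying Lemma 9(b) along these steps shows that $T_1$ and $S\setminus T_1$ are good. Both are non-empty, since $\operatorname{rk}B^S_{T_1}=d\ge1$.

So $(S,T_1)$ is a candidate. The primes of its two sides are good and smaller than $S$, and hence already marked. Thus $S$ is marked. By Lemma 12, the algorithm accepts exactly when $V$ is good.

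**Running time:** There are at most $(m+1)^k$ matchings. For each of them there are at most

$$2^{O(k)}(n+1)^{j+1}(n+1)^{h-j}\le2^{O(k)}(n+1)^{k+1}$$

further choices. With the marked sets stored in a trie, each choice is handled with $2^{O(k)}n^{O(1)}$ operations. ∎

## 5 Concluding Remarks

Under SETH, the best exponent for UNARY ILP at signed clique-width $k$ is $2k$ up to an additive constant, whether or not an expression is supplied. The same is true for displacement width, by Lemma 3 and Theorems 1 and 6.

Two questions remain. The first is the exact value of the additive constant. The second is whether displacement width is fixed-parameter tractable, as branch-width is [Korhonen and Oum, 2026]. This matters for constant-size domains. There a prime $p=O(|I|)$ suffices and the dynamic program takes time $2^{O(k)}|I|^{k+O(1)}$, so the search for the decomposition becomes the bottleneck.
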